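\documentclass[11pt]{article}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\renewcommand{\vec}[1]{\mathbf{#1}}
\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\Poly}{\mathcal{P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\title{On the Fairness of Nash Bargaining in the Gaussian
Multiple Access Channel}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In a Gaussian multiple access channel with fixed signature vectors and
individual power constraints, one rate allocation is both max-min fair
and proportional fair. We determine how far the Nash bargaining
solution can be from it when the disagreement point consists of the
linear MMSE rates. With $K$ users and $L$ receive dimensions, every
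user obtains between $1/\min\{K,L+1\}$ and $2-1/K$ times its fair
rate. Both constants are best possible, and no symmetric bargaining
rule improves the lower one. In the scalar channel, every user
therefore keeps half of its fair rate, however many users there are.
We also show that the worst loss can affect only a bounded number of
users. As $L\to\infty$, all but $L^{3/2}$ users keep a fraction
$(1-o(1))\sqrt{(\log L)/L}$ of their fair rates. This fraction is
asymptotically optimal, even if $L^{3/2}$ is replaced by any larger
function of~$L$.
\end{abstract}

\section{Introduction}

The users of a multiple access channel (MAC) can be treated fairly in
two senses. We can try to equalize their rates, or we can try to
equalize what they gain from cooperation.

The first aim leads to {\em max-min fairness} and, in a milder form,
to {\em proportional fairness}~\cite{Kelly}. Shum and Sung~\cite{SS}
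show that in the Gaussian MAC the two criteria select the same point,
and that this point is majorized by every other point of maximal sum
rate. Following them, we call it the {\em fair point}.

The second aim leads to the {\em Nash bargaining
solution}~\cite{Nash}, which measures gains from a disagreement point.
Without cooperation, each user can be decoded separately by a linear
MMSE receiver. The resulting rates form the {\em canonical
disagreement point} of~\cite{SS}, where algorithms for the bargaining
solution are given. In the four-user example computed there, every
bargaining rate is within 12 percent of the fair rate.

This paper determines how far the agreement between the fairness
criteria extends to the bargaining solution. A general argument gives
each of $K$ users at least $1/K$ of its fair rate, and the polymatroid
structure used in~\cite{SS} cannot give more. We prove that in the
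Gaussian MAC with $L$ receive dimensions the exact constant is
$1/\min\{K,L+1\}$. We then ask how small a fraction can be received by
arbitrarily many users at once. For large $L$ the answer is asymptotic
to $\sqrt{(\log L)/L}$.

The fair point of a polymatroid goes back to
Fujishige~\cite{Fujishige} and to Dutta and Ray~\cite{DR}. For the MAC
it is also studied in~\cite{MMK}, and from the viewpoint of
cooperative games in~\cite{LA}. Liu and Erkip~\cite{LE} give the
bargaining solution of the two-user scalar MAC in closed form, for the
same disagreement point. Efficiency, fairness and monotonicity of
bargaining under submodular constraints are treated in~\cite{CGVWY},
and majorization relative to a shifted origin in~\cite{SU}. Bounds on
the price of fairness~\cite{BFT,CDG} compare sum rates, and so do not
separate our two points, which both achieve the sum capacity. Our
comparison is closer to the approximate fairness measures
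of~\cite{KK,GM}. We know of no earlier bound on the ratio of the two
rates of a user in the Gaussian MAC that improves on $1/K$.

Section~\ref{sec:definitions} contains the definitions. The results
are stated in Section~\ref{sec:results}. The loss of one user is
treated in Section~\ref{sec:one}, and the loss of many users in
Section~\ref{sec:many}. The main inequality of Section~\ref{sec:one}
is proved in the appendix.

\section{Fairness, Bargaining and Polymatroids}
\label{sec:definitions}

Let $\Omega=\{1,\ldots,K\}$, $K\geq2$, be the set of users. We write
$\vec{p}(S)=\sum_{j\in S}p_j$, and abbreviate $S\cup\{i\}$ and
$S\setminus\{i\}$ to $S+i$ and $S-i$. Inequalities between symmetric
matrices refer to the positive semidefinite order, and $|\mat{A}|$ is
the determinant of~$\mat{A}$.

After absorbing the powers and the noise level into the signatures,
the vector Gaussian MAC is
\[
 \vec{Y}=\sum_{j=1}^K X_j\vec{u}_j+\vec{Z}.
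\]
Here $\vec{u}_j\in\mathbb{R}^L$ is fixed and may be zero, the scalar
input $X_j$ has power at most 1, and $\vec{Z}$ is standard Gaussian.
The scalar MAC is the case $L=1$. The capacity region is
\[
 \Poly(g)=\{\vec{p}\in\mathbb{R}_+^K:\ \vec{p}(S)\leq g(S)
 \text{ for all } S\subseteq\Omega\},\qquad
 g(S)=\log\Big|\mat{I}+\sum_{j\in S}\vec{u}_j\vec{u}_j^T\Big|.
\]
Logarithms are natural. We drop the usual factor $1/2$, since only
ratios of rates matter.

The function $g$ is a {\em rank function}: it is monotone and
submodular, and $g(\emptyset)=0$. A set $S$ is a {\em bottleneck} of
$\vec{p}\in\Poly(g)$ if $\vec{p}(S)=g(S)$. The {\em dominant face}
consists of the points for which $\Omega$ is a bottleneck. We use the
following known facts.

\begin{theorem}[\cite{Fujishige,DR,SS}]
For any rank function $g$, the polymatroid $\Poly(g)$ has a unique
max-min fair point $\vec{x}$. It maximizes
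$\sum_{j:\,g(\{j\})>0}\log p_j$ over $\Poly(g)$. It lies on the
dominant face, is majorized by every point of that face, and has the
least Euclidean norm there. All sets of the form $\{j:x_j\leq c\}$ or
$\{j:x_j<c\}$ are bottlenecks of $\vec{x}$. \label{thm:known}
\end{theorem}

The dominant face is the convex hull of its corner points, which are
linear in $g$. Hence the fair point depends continuously on~$g$.

The canonical disagreement point is given by
\[
 d_j^*=g(\Omega)-g(\Omega-j).
\]
Every point $\vec{p}$ of the dominant face satisfies
$\vec{p}\geq\vec{d}^*$. For any disagreement point with
$\vec{0}\leq\vec{d}\leq\vec{d}^*$, the function
\[
 h(S)=g(S)-\vec{d}(S)
\]
is a rank function, and $\Poly(h)$ is the set of feasible nonnegative
gains. The Nash bargaining solution maximizes the product of the
gains, where users with $h(\{j\})=0$ cannot gain and are left out of
the product. We use throughout the notation
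\[
 \vec{x}=\text{fair point of }\Poly(g),\qquad
 \vec{y}=\text{fair point of }\Poly(h),\qquad
 \vec{r}=\vec{d}+\vec{y}.
\]
By Theorem~\ref{thm:known}, $\vec{r}$ is the Nash bargaining solution.
Unless stated otherwise, $\vec{d}=\vec{d}^*$. We have $y_j=0$ only if
$h(\{j\})=0$, and the first-order optimality condition is
\begin{equation}
 \sum_{j:\,y_j>0}\frac{p_j-y_j}{y_j}\leq0
 \quad\text{for all }\vec{p}\in\Poly(h). \label{eq:PF}
\end{equation}

More generally, a {\em bargaining rule} selects a point of
$\vec{d}^*+\Poly(h)$. We call it {\em symmetric} if it gives equal
gains to two users whenever interchanging them leaves $\Poly(h)$
unchanged.

\begin{lemma}
Let $g$ be a rank function, and let $A$ and $B$ be bottlenecks of
$\vec{p}\in\Poly(g)$ and $\vec{q}\in\Poly(g)$ respectively. Then
$\vec{p}(B\setminus A)\leq\vec{q}(B\setminus A)$.
\label{lemma:exchange}
\end{lemma}

\begin{proof}
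$\vec{p}(B\setminus A)\leq g(A\cup B)-g(A)\leq g(B)-g(A\cap B)
\leq\vec{q}(B\setminus A)$.
\end{proof}

\section{Bargaining-Fairness Tradeoff}
\label{sec:results}

The first theorem gives the exact range of the ratio between the two
rates of a user.

\begin{theorem}
In a Gaussian MAC with $K$ users and $L$ dimensions, the Nash
bargaining solution with the canonical disagreement point satisfies
\[
 \frac{x_i}{\min\{K,L+1\}}\leq r_i\leq\Big(2-\frac1K\Big)x_i
 \qquad\text{for all } i.
\]
For every $K\geq2$ and $L\geq1$, neither constant can be improved. No
symmetric bargaining rule satisfies the first inequality on all such
channels with a smaller denominator. \label{thm:one}
\end{theorem}

Thus the majorization theorem of~\cite{SS} holds for the bargaining
solution up to a factor that does not grow with the number of users.
Let $p_{[1]}\leq\ldots\leq p_{[K]}$ be the sorted components
of~$\vec{p}$.

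\begin{corollary}
In the setting of Theorem~\ref{thm:one}, for every achievable
$\vec{p}$ and every $k$,
\[
 \sum_{j=1}^k p_{[j]}\leq\min\{K,L+1\}\sum_{j=1}^k r_{[j]}.
\]
\end{corollary}

\begin{proof}
Increase $\vec{p}$ to a point of the dominant face, and apply
Theorems~\ref{thm:known} and~\ref{thm:one}.
\end{proof}

The second theorem locates the threshold below which the number of
affected users is bounded independently of $K$. Put
\[
 \epsilon_L=\sqrt{\frac{\log L}{L}}.
\]

\begin{theorem}
For every $\delta\in(0,1)$ there is an $L_0$ such that the following
hold for $L\geq L_0$, with the canonical disagreement point.
\begin{enumerate}
\item In every Gaussian MAC with $L$ dimensions, at most $L^{3/2}$
users have $r_i<(1-\delta)\epsilon_Lx_i$.
\item There are Gaussian MACs with $L$ dimensions and arbitrarily
large $K$ in which at least $K/(2\sqrt{L\log L})$ users have
$r_i<(1+\delta)\epsilon_Lx_i$.
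\end{enumerate}
\label{thm:many}
\end{theorem}

Table~\ref{table:summary} compares these guarantees with those for
other regions and other rules.

\begin{table}[ht]
\begin{center}
\small
\begin{tabular}{|l|l||c|c|}
\hline
Region & Rule & Guaranteed fraction & Reference\\
\hline\hline
Scalar MAC & Nash & $1/2$ & Theorem~\ref{thm:one}\\ \hline
Vector MAC & Nash & $1/\min\{K,L+1\}$ & Theorem~\ref{thm:one}\\ \hline
Vector MAC & Nash, $L^{3/2}$ exceptions & $(1+o(1))\epsilon_L$ &
Theorem~\ref{thm:many}\\ \hline
Polymatroid & Nash & $1/K$ & Example 3\\ \hline
Scalar MAC & Shapley & at most $1/K$ & Example 4\\ \hline
Scalar MAC & Kalai--Smorodinsky & at most $1/(K-1)$ & Example 4\\ \hline
\end{tabular}
\end{center}
\caption{(Summary of results) The fraction of its fair rate that a
user keeps in the worst case.} \label{table:summary}
\end{table}

\section{The Loss of One User}
\label{sec:one}

We begin with the bounds that need only submodularity.

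\begin{proposition}
For any rank function $g$ and any $\vec{0}\leq\vec{d}\leq\vec{d}^*$,
we have $x_i/K\leq r_i\leq(2-1/K)x_i$. \label{prop:general}
\end{proposition}

\begin{proof}
Apply \eqref{eq:PF} to the vector that gives $h(\{i\})$ to user $i$
and nothing to the others. We get $y_i\geq h(\{i\})/K$, and hence
$r_i\geq g(\{i\})/K\geq x_i/K$.

The sets $A=\{j:y_j<y_i\}$ and $B=\{j:x_j\leq x_i\}$ are bottlenecks
of $\vec{r}$ and $\vec{x}$ respectively, and $i\in B\setminus A$. With
$n=|B\setminus A|$, Lemma~\ref{lemma:exchange} gives
\[
 d_i+ny_i\leq\vec{r}(B\setminus A)\leq\vec{x}(B\setminus A)\leq nx_i.
\]
Therefore $r_i\leq x_i+(1-1/n)d_i$. Finally, $n\leq K$ and
$d_i\leq d_i^*\leq x_i$.
\end{proof}

\subsection{Worst-Case Channels}

In the first example the gains are perfectly symmetric, although the
disagreement rates are very unequal.

\paragraph{Example 1} Let $n=\min\{K,L+1\}$ and $m=n-1$. For
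$\sigma>0$, put $b=\sigma/(1+m(1+\sigma))<1$, and define the
$n\times n$ matrices
\[
 \mat{D}=\diag\big((1+b)^{-1/2},(1+\sigma)^{1/2},\ldots,
 (1+\sigma)^{1/2}\big),\qquad
 \mat{G}=\mat{D}(\mat{I}+\sigma\vec{1}\vec{1}^T)\mat{D}-\mat{I},
\]
where $\vec{1}$ is the all-one vector. With $c=\sigma/(1+\sigma)$,
\[
 \mat{D}^{-1}\mat{G}\mat{D}^{-1}
 =\sigma\vec{1}\vec{1}^T+\diag(-b,c,\ldots,c).
\]
The lower right $m\times m$ block is positive definite, and its Schur
complement is $\sigma-b-\sigma^2m/(c+\sigma m)=0$. So $\mat{G}$ is
positive semidefinite of rank $m\leq L$. It is therefore the Gram
matrix of some $\vec{u}_1,\ldots,\vec{u}_n\in\mathbb{R}^L$. Any
remaining users get the zero vector. For $S\subseteq\{1,\ldots,n\}$,
\begin{align*}
 g(S)&=\log(1+\sigma|S|)+\sum_{j\in S}\log D_{jj}^2,\\
 h(S)&=\log(1+\sigma|S|)-|S|\log\frac{1+\sigma n}{1+\sigma m}.
\end{align*}
A symmetric rule gives equal gains to the first $n$ users, so the rate
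of user 1 is at most
\[
 d_1^*+\frac{h(\Omega)}{n}=\frac1n\log(1+\sigma n)-\log(1+b).
\]
On the other hand, let $t=\log(1+\sigma)-\log(1+b)$. Then
$g(S)\geq t|S|$ for all these $S$, with equality for $S=\{1\}$. Hence
$x_1=t$. The ratio of the last display to $t$ tends to $1/n$ as
$\sigma\to\infty$. For the Nash solution, continuity lets us replace
the zero vectors by small nonzero ones.

\paragraph{Example 2} Take a scalar MAC with unit noise and powers
$\rho^{K-1},\ldots,\rho^{K-1},\rho^K$. It can be embedded in any
number of dimensions. As $\rho\to\infty$, $g(S)/\log\rho$ tends to $K$
if $K\in S$, and to $K-1$ for every other nonempty $S$. For this
limiting rank function, $\vec{x}=(1,\ldots,1)$,
$\vec{d}^*=(0,\ldots,0,1)$, and $h(S)=K-1$ for all nonempty $S$. By
continuity, $r_K/x_K\to2-1/K$.

\bigskip

The next two examples show that a guarantee independent of $K$ depends
both on the channel and on the rule.

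\paragraph{Example 3} The generalized symmetric rank functions
of~\cite{SS}, which include that of the scalar MAC, have the form
$g(S)=F(\vec{Q}(S))$ with $F$ increasing and concave and $F(0)=0$. For
$0<a<1$, take $F(z)=\min\{z,1+a(z-1)\}$ and
$\vec{Q}=(1,1/a,\ldots,1/a)$. Then $g(S)=|S|$ if $1\in S$, and
$g(S)=|S|+1-a$ for every other nonempty $S$. Hence
$\vec{x}=(1,\ldots,1)$, $\vec{d}^*=(a,1,\ldots,1)$, and $h(S)=1-a$ for
all nonempty $S$. As $a\to0$, the rate $r_1=a+(1-a)/K$ tends to $1/K$.

\paragraph{Example 4} Take a scalar MAC with $K\geq3$, unit noise and
powers $1,\rho,\ldots,\rho$, and let $\rho\to\infty$. Eventually
$x_1=\log2$. The Shapley value~\cite{Shapley} averages the corner
points over all decoding orders. The rate of user 1 at a corner point
tends to zero unless it is decoded last, so its Shapley value tends to
$x_1/K$. The Kalai--Smorodinsky solution~\cite{KS} gives user $j$ the
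gain $c\,h(\{j\})$, with $c$ as large as possible. Here $h(\Omega)$
and all $h(\{j\})$, $j\geq2$, are asymptotic to $\log\rho$. Thus
$c\leq(1+o(1))/(K-1)$. Since $d_1^*\to0$, user 1 receives at most
$x_1/(K-1)+o(1)$.

\subsection{Reduction to One Level}

We whiten the received signal. Let
\[
 \vec{v}_j=\Big(\mat{I}+\sum_{k\in\Omega}\vec{u}_k\vec{u}_k^T
 \Big)^{-1/2}\vec{u}_j,\qquad
 \mat{V}(S)=\sum_{j\in S}\vec{v}_j\vec{v}_j^T,\qquad
 \ell_j=\|\vec{v}_j\|^2.
\]
The noise covariance becomes $\mat{N}_0=\mat{I}-\mat{V}(\Omega)$,
which is positive definite, and
$g(S)=\log|\mat{N}_0+\mat{V}(S)|-\log|\mat{N}_0|$. With
$\chi(z)=-\log(1-z)$, we have
\begin{equation}
 d_j^*=\chi(\ell_j)\geq\ell_j,\qquad
 \ell(S)=\tr\mat{V}(S)<L. \label{eq:bandwidth}
\end{equation}
The number $\ell_j$ is the effective bandwidth of user $j$ under the
MMSE receiver, and the bound on the sum is familiar from~\cite{VAT}.

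The next lemma extracts what we need from the nested bottlenecks of the
two solutions. In this section we use it with $\Omega'=\Omega$.

\begin{lemma}
Let $\vec{0}\leq\vec{d}\leq\vec{d}^*$ and $\Omega'\subseteq\Omega$.
Let $\vec{x}$ and $\vec{y}$ be the fair points of the restrictions of
$g$ and $h$ to $\Omega'$, and let $r_j=d_j+y_j$. Fix $i\in\Omega'$,
and put $t=x_i$ and $\lambda=y_i$. There are a set $T\subseteq\Omega'$
containing $i$ and a positive definite matrix $\mat{N}$ such that,
with
\[
 \mat{M}(S)=\mat{N}+\mat{V}(S),\qquad
 f(S)=\log|\mat{M}(S)|-\log|\mat{N}|,
\]
the following hold for all $S\subseteq T$ and $j\in T$:
\begin{enumerate}
\item[(a)] $\mat{M}(T)\leq\mat{I}$,
\item[(b)] $f(S)\geq t|S|$,
\item[(c)] $\vec{r}(S)\geq f(T)-f(T\setminus S)$,
\item[(d)] $r_j\leq\chi(\ell_j)+\lambda$,
\item[(e)] $f(T)-f(T\setminus S)\geq-\log|\mat{I}-\mat{V}(S)|$.
\end{enumerate}
\label{lemma:level}
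\end{lemma}

\begin{proof}
The sets $A=\{j\in\Omega':y_j\leq\lambda\}$ and
$B=\{j\in\Omega':x_j<t\}$ are bottlenecks of $\vec{r}$ and $\vec{x}$
respectively. Take $T=A\setminus B$ and
$\mat{N}=\mat{N}_0+\mat{V}(A\cap B)$. Then (a) and (d) are immediate,
and $f(S)=g(S\cup(A\cap B))-g(A\cap B)$. By submodularity,
\[
 f(S)\geq g(S\cup B)-g(B)\geq\vec{x}(S)\geq t|S|.
\]
This is (b). Part (c) follows from
$\vec{r}(S)=g(A)-\vec{r}(A\setminus S)\geq g(A)-g(A\setminus S)$.
Finally,
\[
 f(T)-f(T\setminus S)=-\log\big|\mat{I}-
 \mat{V}(S)^{1/2}\mat{M}(T)^{-1}\mat{V}(S)^{1/2}\big|,
\]
and (e) follows from $\mat{M}(T)^{-1}\geq\mat{I}$.
\end{proof}

From now on, (a)--(e) refer to this lemma.

\subsection{Scalar Channel}

\begin{proposition}
If $L=1$ and $\vec{d}=\vec{d}^*$, then $x_i\leq2r_i$ for all $i$.
\label{prop:scalar}
\end{proposition}

\begin{proof}
Apply Lemma~\ref{lemma:level}, and note that $r_i=d_i^*+\lambda$. We
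may assume $t>0$, so that $\ell_j>0$ on $T$. If $T=\{i\}$, then
$t\leq r_i$ by (b) and (c). Otherwise let $m$ maximize $\ell_m$ over
$T-i$, and put
\[
 C=T\setminus\{i,m\},\qquad M=\mat{M}(C+i),\qquad z=f(C+i)-t.
\]
Then $0<M\leq1-\ell_m$ by (a), and $z\geq t|C|$ by (b). We have
$f(T)\leq\vec{r}(T)$ by (c), and $f(T)\geq t+z+d_m^*$ by (e). Using
(d), we obtain
\begin{equation}
 t+z\leq r_i+\lambda+\vec{d}^*(C)+\lambda|C|. \label{eq:scalar}
\end{equation}
If $C$ is empty we are done. Otherwise $z\geq t$, and we claim that
\begin{equation}
 \vec{d}^*(C)\leq\frac z2+\frac{d_i^*z}{t}. \label{eq:claim}
\end{equation}
Given this, \eqref{eq:scalar} and $|C|\leq z/t$ yield
$t+z\leq2r_i+z/2+r_iz/t$. That is, $(t-2r_i)(1+z/(2t))\leq0$, which
proves the proposition.

To prove \eqref{eq:claim}, let $q=1-e^{-z}$. The noise power $\mat{N}$
equals $Me^{-t-z}$, so $f(\{i\})\geq t$ gives
$\ell_i\geq Me^{-z}(1-e^{-t})$. It follows that
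\[
 \ell(C)=M-\mat{N}-\ell_i\leq Mq,\qquad
 \frac{d_i^*z}{t}\geq\frac{\ell_iz}{t}\geq M(1-q)q,
\]
where the last step uses that $(1-e^{-t})/t$ is decreasing. For
$j\in C$ we have $\ell_j\leq1-M$, so by convexity
\[
 \chi(\ell_j)\leq\ell_j\,\frac{\log(1/M)}{1-M}
 \leq\frac{\ell_j}{\sqrt M}.
\]
Hence $\vec{d}^*(C)\leq q\sqrt M$, and it suffices to show that
\[
 q\big[\sqrt M-(1-q)M\big]\leq z/2.
\]
If $q\leq1/2$, the bracket is at most $\sqrt M-M/2\leq1/2$, and
$q\leq z$. If $q>1/2$, the bracket is increasing in $M\in(0,1]$ and so
is at most $q$. Then $q^2\leq z/2$, because the derivative of $q^2$
with respect to $z$ is $2q(1-q)\leq1/2$.
\end{proof}

\subsection{Vector Channel}

The following inequality is the main step. Its proof is in the
appendix.

\begin{proposition}
In a Gaussian MAC with $L$ dimensions, let
$\vec{0}\leq\vec{d}\leq\vec{d}^*$. If $y_i\leq x_i/3$, then
\[
 x_i\leq r_i+Ly_i+2d_i^*.
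\]
\label{prop:main}
\end{proposition}

In Example 1, user 1 shares its rate with one strong user per
dimension, which explains the term $Ly_i$. The difficulty is to show
that an unbounded number of weak users cannot take much more.

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The optimality statements follow from Examples 1 and~2. By
Propositions~\ref{prop:general} and~\ref{prop:scalar}, it remains to
show that $x_i\leq(L+1)r_i$ for $L\geq2$. If $y_i>x_i/3$, then
$x_i<3r_i$. Otherwise Proposition~\ref{prop:main} gives
$x_i\leq r_i+L(y_i+d_i^*)=(L+1)r_i$.
\end{proof}

Little changes if the users fall back on a weaker linear receiver,
such as the matched filter or the decorrelator.

\begin{corollary}
In a Gaussian MAC with $L$ dimensions, the Nash bargaining solution
with any disagreement point $\vec{0}\leq\vec{d}\leq\vec{d}^*$
satisfies $r_i\geq x_i/(L+3)$. \label{cor:other}
\end{corollary}

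\begin{proof}
Argue as above, using $y_i\leq r_i$ and $d_i^*\leq r_i$.
\end{proof}

\section{The Loss of Many Users}
\label{sec:many}

We shall use the nondecreasing function
\[
 \xi(z)=\int_0^z\Big(1-\frac1u\Big)^+du=
 \begin{cases}0&\text{if }0\leq z\leq1,\\
 z-1-\log z&\text{if }z\geq1.\end{cases}
\]
A function is applied to a symmetric matrix through its eigenvalues.

\begin{lemma}
If $\mat{A}_1\leq\mat{A}_2\leq\mat{A}_3$ are positive definite and
$\kappa>0$, then
\[
 \log|\mat{A}_2|-\log|\mat{A}_1|-\kappa\tr(\mat{A}_2-\mat{A}_1)
 \geq-\tr\xi(\kappa\mat{A}_3).
\]
\label{lemma:matrix}
\end{lemma}

\begin{proof}
By Weyl's monotonicity theorem~\cite{HJ}, the $k$th largest
eigenvalues of the three matrices satisfy $a_1\leq a_2\leq a_3$. Their
contribution to the left side is
$\int_{\kappa a_1}^{\kappa a_2}(1/u-1)\,du\geq-\xi(\kappa a_3)$.
\end{proof}

\subsection{Guarantee}

The next lemma is the known population monotonicity of the fair point;
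compare~\cite{Dutta,CGVWY}.

\begin{lemma}
Let $\vec{p}$ be the fair point of a rank function on $\Omega$, and
$\vec{p}'$ the fair point of its restriction to $\Omega'$. Then
$p_i'\geq p_i$ for all $i\in\Omega'$. \label{lemma:population}
\end{lemma}

\begin{proof}
Extend $\vec{p}'$ by zeros, and suppose $p_i'<p_i$. Let
$A=\{j\in\Omega:p_j<p_i\}$ and $B=\{j\in\Omega':p_j'\leq p_i'\}$. Then
$i\in B\setminus A$, and $p_j>p_j'$ throughout $B\setminus A$. This
contradicts Lemma~\ref{lemma:exchange}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:many}, part 1]
Let
\[
 \eta=\delta/3,\qquad\theta=\eta\epsilon_L,\qquad
 \epsilon=(1-2\eta)\epsilon_L,\qquad
 \kappa=\frac1{(1-\epsilon)(1-\theta)}.
\]
By \eqref{eq:bandwidth}, the set $U=\{j:\ell_j>\theta\}$ has at most
$L/\theta$ elements. Let $\vec{x}'$ and $\vec{y}'$ be the fair points
of the restrictions of $g$ and $h$ to $\Omega'=\Omega\setminus U$, and
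let $r_j'=d_j^*+y_j'$.

We first show that $r_i'\geq\epsilon x_i'$ for all $i\in\Omega'$.
Suppose that this fails for some $i$, and apply
Lemma~\ref{lemma:level} to $\Omega'$. Then
$\lambda\leq r_i'<\epsilon t$. By (c), (d), (b) and the bound
$\chi(z)\leq z/(1-z)$,
\[
 f(T)\leq\vec{r}'(T)\leq\frac{\ell(T)}{1-\theta}+\epsilon f(T),
 \qquad\text{so}\qquad f(T)\leq\kappa\,\ell(T).
\]
Let $m_1\geq\ldots\geq m_L\geq1$ be the eigenvalues of
$\mat{N}^{-1}\mat{M}(T)$. By (a),
\[
 \ell(T)\leq\tr\big(\mat{M}(T)^{-1}\mat{V}(T)\big)
 =\sum_{k=1}^L\Big(1-\frac1{m_k}\Big).
\]
Therefore
\begin{equation}
 \sum_{k=1}^L\Big[\log m_k-\kappa\Big(1-\frac1{m_k}\Big)\Big]\leq0.
 \label{eq:spectrum}
\end{equation}
Since $\mat{M}(T-i)\leq m_1\mat{N}$, parts (c) and (b) give
\[
 \epsilon t>r_i'\geq
 \log\big(1+\vec{v}_i^T\mat{M}(T-i)^{-1}\vec{v}_i\big)
 \geq\log\Big(1+\frac{e^t-1}{m_1}\Big)\geq\frac t{m_1}.
\]
So the first term of \eqref{eq:spectrum} is at least
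$\log(1/\epsilon)-\kappa$. Every other term is at least
$-\xi(\kappa)$, by Lemma~\ref{lemma:matrix} for the scalars
$1/m_k,1,1$. Hence
\[
 \log(1/\epsilon)-\kappa\leq L\,\xi(\kappa)\leq L(\kappa-1)^2/2.
\]
As $L\to\infty$, the left side is asymptotic to $\frac12\log L$, and
the right side to $\frac12(1-\eta)^2\log L$. This is a contradiction
once $L$ exceeds a bound depending only on~$\delta$.

We now restore the users in $U$. By Lemma~\ref{lemma:population},
$x_j'\geq x_j$ and $y_j'\geq y_j$ on $\Omega'$. Apply \eqref{eq:PF} to
$\vec{y}'$ extended by zeros. The terms from $U$ equal $-1$, the
others are nonnegative, and $y_j=0$ implies $y_j'=0$. So at most
$|U|/\eta$ users of $\Omega'$ have $y_j'>(1+\eta)y_j$. All other users
of $\Omega'$ satisfy
\[
 r_j\geq\frac{r_j'}{1+\eta}\geq\frac{1-2\eta}{1+\eta}\,\epsilon_Lx_j
 \geq(1-\delta)\epsilon_Lx_j.
\]
The number of exceptions is at most $(1+1/\eta)L/(\eta\epsilon_L)$,
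which is less than $L^{3/2}$ for large~$L$.
\end{proof}

\subsection{Worst-Case Channels}

The construction uses a crowd of weak users. Together they interfere
strongly in one dimension, while they obtain almost all of their rate
from the other dimensions, where joint decoding gains little.

\begin{proof}[Proof of Theorem~\ref{thm:many}, part 2]
Let $n$ be a multiple of $2^L$. The set $C$ consists of $n$ users with
signatures
\[
 n^{-1/2}\big(\pm L^{1/4},\pm\sqrt{\epsilon_L},\ldots,
 \pm\sqrt{\epsilon_L}\big)^T,
\]
where each sign pattern occurs equally often. The set $W$ consists of
$k$ users with signature $k^{-1/2}(1,0,\ldots,0)^T$, and $K=n+k$. Then
$\sum_{j\in C}\vec{u}_j\vec{u}_j^T=
\diag(\sqrt L,\epsilon_L,\ldots,\epsilon_L)$, so
\[
 g(W)=\log2,\qquad
 \Gamma:=g(\Omega)=\log(2+\sqrt L)+(L-1)\log(1+\epsilon_L).
\]
These values do not depend on $n$ or $k$. For fixed $L$, let $n$ and
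$k$ tend to infinity with $k/K\to(\log2)/\Gamma$.

Changing the sign of a coordinate, or permuting users with equal
signatures, preserves $g$ and $h$. By uniqueness, $\vec{x}$ and
$\vec{y}$ are constant on $W$ and constant on $C$. Fix $i\in W$. If
$x_i$ is smaller than the value of $\vec{x}$ on $C$, then $W$ is a
bottleneck of $\vec{x}$. Otherwise $x_i$ is at least the average rate.
Thus
\[
 x_i\geq\min\Big\{\frac{\log2}{k},\frac{\Gamma}{K}\Big\}.
\]
If $y_i$ is larger than the value of $\vec{y}$ on $C$, then $C$ is a
bottleneck of $\vec{r}$, and
$r_i=(g(\Omega)-g(C))/k\leq1/(k\sqrt L)$. Otherwise
$y_i\leq h(\Omega)/K$. Since $d_i^*\leq1/(k\sqrt L)$, in both cases
\[
 r_i\leq\frac1{k\sqrt L}+\frac{h(\Omega)}K.
\]
Now $\vec{d}^*(\Omega)\geq\ell(\Omega)\geq
(L-1)\epsilon_L/(1+\epsilon_L)$, and $\log(1+z)-z/(1+z)\leq z^2/2$ for
$z\geq0$. Hence $h(\Omega)\leq\log(2+\sqrt L)+\frac12\log L$, and
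\[
 \limsup_{K\to\infty}\frac{r_i}{x_i}\leq\frac1{\sqrt L\log2}
 +\frac{\log(2+\sqrt L)+\frac12\log L}{\Gamma}.
\]
As $L\to\infty$, $\Gamma$ is asymptotic to $\sqrt{L\log L}$. So the
right side is $(1+o(1))\epsilon_L$, and the limiting fraction
$(\log2)/\Gamma$ of users in $W$ eventually exceeds
$1/(2\sqrt{L\log L})$.
\end{proof}

\section{Conclusion}

In the Gaussian MAC, the loss caused by Nash bargaining from the MMSE
rates is controlled by the number of receive dimensions. A single user
can lose a factor arbitrarily close to $\min\{K,L+1\}$, and no more.
In this worst-case sense the Nash solution is optimal among symmetric
rules. For large $L$, the largest factor that arbitrarily many users
can lose is asymptotic to $\sqrt{L/\log L}$. We have not determined
the best number of exceptions in Theorem~\ref{thm:many}, or the best
constant in Corollary~\ref{cor:other}.

\section{Appendix}

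\begin{proof}[Proof of Proposition~\ref{prop:main}]
Apply Lemma~\ref{lemma:level} with $\Omega'=\Omega$. We may assume
$t>0$. Put
\begin{gather*}
 \epsilon=\lambda/t\leq1/3,\qquad s=t-\lambda,\qquad
 \theta_0=1-e^{-s},\\
 \kappa=t/\theta_0>1,\qquad\theta_1=1-1/\kappa,\qquad
 \nu=\kappa e^{-s}=\frac t{e^s-1}.
\end{gather*}
Note that $\theta_0<\theta_1$ exactly when $\nu>1$. The function
$\psi(z)=\kappa z-\chi(z)$ increases on $[0,\theta_1]$ and decreases
on $[\theta_1,1)$. It satisfies $\psi(\theta_0)=\lambda$,
$\psi(\theta_1)=\xi(\kappa)$, and
\begin{equation}
 \xi(\kappa(1-z))=\xi(\kappa)-\psi(z)\qquad
 \text{for }0\leq z\leq\theta_1. \label{eq:psi}
\end{equation}
In particular, $\omega:=\lambda/\xi(\kappa)$ lies in $[0,1]$.

\medskip
{\em Step 1: the strong users.} Define
\begin{gather*}
 U=\{j\in T-i:\ell_j\geq\theta_1\},\qquad C=(T-i)\setminus U,\\
 \mat{J}=\mat{I}-\mat{V}(U),\qquad\Xi=\tr\xi(\kappa\mat{J})\geq0.
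\end{gather*}
By (a), $\mat{M}(C+i)\leq\mat{J}\leq\mat{I}$. Consider
\[
 \phi(z)=\chi(z)+\lambda-\omega\,\xi(\kappa(1-z)).
\]
By \eqref{eq:psi}, it equals $(1-\omega)\chi(z)+\omega\kappa z$ on
$[0,\theta_1]$. It equals $\chi(z)+\lambda$ on $[\theta_1,1)$, and
both pieces have slope $\kappa$ at $\theta_1$. So $\phi$ is convex and
$\phi(0)=0$.

The Gram matrix of $(\vec{v}_j)_{j\in U}$ has diagonal entries
$\ell_j$, and the same nonzero eigenvalues as $\mat{V}(U)$. By Schur's
theorem~\cite{HJ}, its diagonal is majorized by its eigenvalues.
Together with (d), this gives
\[
 \vec{r}(U)\leq\sum_{j\in U}\phi(\ell_j)\leq\tr\phi(\mat{V}(U))
 =-\log|\mat{J}|+L\lambda-\omega\Xi.
\]
By (e), $-\log|\mat{J}|\leq f(T)-f(C+i)$. Put
\[
 \beta=r_i+L\lambda-\omega\Xi.
\]
Applying (c) to $S=U+i$ and to $S=T$, we obtain
\begin{align}
 f(C+i)-f(C)&\leq\beta,\label{eq:first}\\
 f(C+i)-\vec{r}(C)&\leq\beta.\label{eq:second}
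\end{align}

If $\nu\leq1$, then every $j\in C$ has $\ell_j\leq\theta_0$, and so
$r_j\leq\chi(\theta_0)+\lambda=t$. Then (b) and \eqref{eq:second} give
$t\leq\beta$, and we are done. Assume from now on that $\nu>1$. Since
$\nu<t/s$, this forces $\lambda>0$.

\medskip
{\em Step 2: the weak users.} Let $C_0=\{j\in C:\ell_j<\theta_0\}$ and
$C_1=C\setminus C_0$. For $j\in C_1$ we have
$\psi(\ell_j)\geq\lambda$, so $r_j\leq\kappa\ell_j$ by (d). For
$j\in C_0$, convexity gives $\chi(\ell_j)\leq s\ell_j/\theta_0$, so
$r_j\leq(1-\epsilon)\kappa\ell_j+\epsilon t$. By (b), and by
Lemma~\ref{lemma:matrix} for
$\mat{M}(C_0+i)\leq\mat{M}(C+i)\leq\mat{J}$,
\[
 t|C_0|\leq f(C_0+i)-t\leq f(C+i)-t-\kappa\,\ell(C_1)+\Xi.
\]
These bounds together give
\[
 \vec{r}(C)\leq(1-\epsilon)\kappa\,\ell(C)
 +\epsilon\big(f(C+i)-t+\Xi\big).
\]
Substituting in \eqref{eq:second}, we get
\begin{equation}
 t+(1-\epsilon)\Delta\leq\beta+\Xi,\qquad\text{where }
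 \Delta=f(C+i)-t-\kappa\,\ell(C)+\Xi. \label{eq:Delta}
\end{equation}

\medskip
{\em Step 3: interference from the weak users.} We show that $\Delta$
grows with the rate that user $i$ loses to $C$. Since
$f(\{i\})\geq t$, there is a vector $\vec{w}=c\vec{v}_i$, $0<c\leq1$,
with $\vec{w}^T\mat{N}^{-1}\vec{w}=e^t-1$. Let
$\tau=\log(1+\vec{w}^T\mat{M}(C)^{-1}\vec{w})$. Then
$0\leq\tau\leq t$, and by \eqref{eq:first},
\begin{equation}
 \tau\leq f(C+i)-f(C)\leq\beta. \label{eq:tau}
\end{equation}
Let $\alpha=1/(1-e^{-t})$, and apply Lemma~\ref{lemma:matrix} to
\[
 \mat{A}_1=\mat{N}+(1+\alpha)\vec{w}\vec{w}^T,\quad
 \mat{A}_2=\mat{M}(C)+(1+\alpha)\vec{w}\vec{w}^T,\quad
 \mat{A}_3=\mat{J}+\alpha\vec{w}\vec{w}^T.
\]
With $q(z)=\log(1+\alpha(1-e^{-z}))$, the determinant formula for a
rank-one update gives
\[
 \log|\mat{A}_2|-\log|\mat{A}_1|=f(C)+\tau+q(\tau)-t-q(t).
\]
Since $f(C)+\tau\leq f(C+i)$, the lemma yields
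\[
 \Delta\geq q(t)-q(\tau)-\big(\tr\xi(\kappa\mat{A}_3)-\Xi\big).
\]
The function $q$ is concave, so
\[
 q(t)-q(\tau)\geq q'(t)(t-\tau)=\frac{t-\tau}{2(e^t-1)}.
\]
Next, $\mat{N}+\vec{w}\vec{w}^T\leq\mat{I}$ implies
$\|\vec{w}\|^2\leq\vec{w}^T(\mat{N}+\vec{w}\vec{w}^T)^{-1}\vec{w}
=1/\alpha$. Hence $\mat{A}_3\leq2\mat{I}$. On $[0,2]$, the slope of
$z\mapsto\xi(\kappa z)$ is at most $\kappa-1/2$. The ordered
eigenvalues of $\mat{A}_3$ are at least those of $\mat{J}$, and the
total excess is $\alpha\|\vec{w}\|^2\leq\alpha d_i^*$. Therefore
\[
 \tr\xi(\kappa\mat{A}_3)-\Xi\leq(\kappa-\tfrac12)\alpha d_i^*.
\]
Inequality \eqref{eq:Delta} now gives
\begin{equation}
 t+\frac{(1-\epsilon)(t-\tau)}{2(e^t-1)}\leq
 \beta+\Xi+(1-\epsilon)(\kappa-\tfrac12)\alpha d_i^*.
 \label{eq:third}
\end{equation}

Multiply \eqref{eq:third} by
\[
 \mu=\frac{2(e^t-1)}{2e^t-1-\epsilon}\in(0,1),
\]
and add $1-\mu$ times the inequality $t-(t-\tau)\leq\beta$ from
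\eqref{eq:tau}. The terms in $t-\tau$ cancel, and
\[
 t\leq r_i+L\lambda+(\mu-\omega)\Xi
 +\mu\alpha(1-\epsilon)(\kappa-\tfrac12)\,d_i^*.
\]
It remains to bound the last two coefficients.

\medskip
{\em Step 4: $\mu\leq\omega$.} By \eqref{eq:psi} at $z=\theta_0$, we
have $(1-\omega)/\omega=\xi(\nu)/\lambda$. Also
$(1-\mu)/\mu=(1-\epsilon)/(2(e^t-1))$. So we must show that
\begin{equation}
 \xi(\nu)\leq\epsilon(1-\epsilon)\cdot\frac t{2(e^t-1)}.
 \label{eq:numeric}
\end{equation}
The inequality $\log\nu\geq2(\nu-1)/(\nu+1)$ gives
$\xi(\nu)\leq(\nu-1)^2/(\nu+1)$. Since $\nu\leq1/(1-\epsilon)$ and
$\epsilon\leq1/3$,
\[
 \frac{\nu-1}{\nu+1}\leq\frac{\epsilon}{2-\epsilon}
 \leq\epsilon(1-\epsilon).
\]
Let $z=e^{t/3}$. Since $s\geq2t/3$ and $(e^t-1)/t\geq e^{t/2}\geq z$,
\[
 (\nu-1)\frac{e^t-1}t=\frac{e^t-1}{e^s-1}-\frac{e^t-1}t
 \leq\frac{z^3-1}{z^2-1}-z=\frac1{z+1}\leq\frac12.
\]
Multiplying the last two bounds proves \eqref{eq:numeric}.

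\medskip
{\em Step 5: $\mu\alpha(1-\epsilon)(\kappa-\frac12)\leq2$.} We have
$\mu\alpha=2/(2-(1+\epsilon)e^{-t})$ and
$(1-\epsilon)\kappa=s/(1-e^{-s})$. So the claim is equivalent to
\[
 \frac s{1-e^{-s}}+(1+\epsilon)e^{-t}\leq\frac{5-\epsilon}2.
\]
The right side is at least $7/3$, and the left side is at most
$e^{s/2}+\frac43e^{-s}$. This last function is convex, equals $7/3$ at
$s=0$, and is less than $2.14$ at $s=1$. Finally, $\nu>1$ gives
$s+s^2/2\leq e^s-1<t\leq3s/2$, so $s<1$. The claim follows, and with
it $t\leq r_i+L\lambda+2d_i^*$.
\end{proof}

\end{document}
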